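\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,enumerate}
\def\cD{\mathcal{D}}
\def\cS{\mathcal{S}}
\def\cW{\mathcal{W}}
\def\cK{\mathcal{K}}
\def\cN{\mathcal{N}}
\def\bs{\mathbf{s}}
\def\bv{\mathbf{v}}
\def\E{\mathbb{E}}
\newcommand{\loc}{\mathit{loc}}
\newcommand{\en}{\mathit{en}}

\begin{document}
\title{A Size--Overhead Trade-off for Distributed Markov Chains
with Bounded Local States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a distributed Markov chain (DMC), the local state of an agent fixes
its next synchronization. Jha, Mukund, Saha and Thiagarajan, who
introduced the model, asked how limiting this is. We measure the
limitation by the \emph{overhead}, the number of events that a DMC
spends per event of the system it implements. An implementation must
be error-free and must keep the original agents and their branching
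probabilities. It may add agents and links, but the number of states
per agent and of participants per action are bounded by constants.

\hspace*{5mm} Our example is a single token walking at random on a
network formed by two permutations of $n$ agents. For almost all such
networks, every implementation with $N$ agents has overhead
$\Omega(n^{cn/N}+\log^2 n)$, where $c>0$ is a constant. Thus a DMC of
linear size has polynomial overhead, and no number of agents brings the
overhead below order $\log^2 n$.

\hspace*{5mm} The trade-off is tight up to the constant in the
exponent. For a suitable constant $C$ and every $N\geq Cn$, each system
with bounded local states, arity and degree has an implementation with
at most $N$ agents and overhead $O(n^{Cn/N}+\log^2 n)$.
\end{abstract}

\section{Introduction}

We study the cost of expressing a probabilistic protocol as a
distributed Markov chain (DMC)~\cite{dmc}. A DMC is a network of
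finite-state agents in which each agent waits for one action at a time.
This restriction yields a probability measure on partially ordered
runs, which can be sampled one event at a time. Jha et al.\ use it for
statistical model checking, and fit protocols with shared variables
into the model by round robin polling. They end by asking for the
limitations of deterministic communication.

Polling is wasteful when few agents are active. If one token moves
among $n$ agents, a round robin spends order $n$ events on each move,
and the sampler has to execute them. One might hope that a better
encoding would avoid this. The DMC can be tailored to the network, it
can contain all the original links, and it can use auxiliary agents.

We determine how far this hope is justified when the number of local
states and the arity of the actions are bounded. For a random walk on
almost any network formed by two permutations, and for $N$ at least a
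large constant times $n$, the best overhead with $N$ agents is
\[
  n^{\Theta(n/N)}+\Theta(\log^2 n),
\]
provided the constant bound on local states is large enough. The lower
bound holds for every constant bound and every $N$. In particular,
polylogarithmic overhead needs $\Omega(n\log n/\log\log n)$ agents. If
one only inserts channel agents on the existing links and uses pairwise
actions, the overhead is at least $n^{1/2-o(1)}$.

These bounds count events in the long run, under the most favourable
interleaving. They apply to error-free implementations that retain the
original agents and do not resolve the random choices far in advance.
The hard system misses being a DMC only narrowly. It has exactly one
enabled action in each reachable state, but an idle agent is prepared
to hear from either of two neighbours.

The proofs start from the observation that the blocked agents of a DMC
form a tree, and can only be woken along this tree. Any other link is
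usable only after both its ends have been woken. A fast DMC must
therefore locate the next holder of the token without following the
link to it. If the DMC is small, this gives an impossibly short
description of the network. If it is large, we show that it must still
carry order $\log n$ bits per move across each of order $\log n$
disjoint boundaries.

\medskip\noindent\textbf{Related work}~~
DMCs are a subclass of probabilistic asynchronous
automata~\cite{jps}. Their theory is developed further
in~\cite{vmcai,ty}, and deterministic negotiations~\cite{ed} impose a
similar restriction. We know of no earlier lower bound on the overhead
of DMCs. Waiting for one partner is also the discipline of Kahn
networks~\cite{kahn}. The expressiveness results for
dataflow~\cite{pss}, for arbiter-free synchronization~\cite{lamport}
and for guarded choice~\cite{palamidessi} concern whether an
implementation exists. In our setting one always exists, and the
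question is its cost.

The closest quantitative results we know are the trade-offs between
size and slowdown for universal networks~\cite{msw}, which are also
proved by counting graphs. There one host must simulate every guest.
Our host depends on the guest and may contain it as a subgraph, so
counting hosts gives nothing.

Several tools are borrowed. Trees of pointers directed towards a token
occur in Raymond's mutual exclusion algorithm~\cite{raymond}. Tossing
all coins beforehand and exchanging independent moves are standard
devices~\cite{df,keller}. We combine the compression of random
permutations, as in~\cite{gt}, with a concurrent form of Hennie's
crossing sequences~\cite{hennie}. Our upper bound stores data in an
arrangement of wires, much as implicit data structures store it in an
arrangement of keys~\cite{munro}.

\section{The model and the token system}

We first recall the model of~\cite{dmc}. A \emph{probabilistic
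asynchronous system} has finitely many agents and actions. Agent $i$
has a finite set $S_i$ of local states, one of them initial. An action
$a$ has a nonempty set $\loc(a)$ of participants and a nonempty set
$\en_a\subseteq\prod_{i\in\loc(a)}S_i$. It is \emph{enabled} when the
joint state $\bv$ of its participants lies in $\en_a$. When it occurs,
their new joint state is drawn from a distribution $\pi^a(\bv)$.

An \emph{event} is an occurrence of an action with an outcome of
positive probability. It counts as a \emph{move} of each participant.
A \emph{trajectory} is a finite or infinite sequence of successive
events from some global state. We write $\rho\sqsubseteq\sigma$ if, for
each agent, its sequence of events in $\rho$ is a prefix of that in
$\sigma$. Maximality refers to this preorder, and its equivalence
classes are called \emph{traces}.

\begin{definition}
The system is a \emph{DMC} if each local state $s$ occurs in a tuple of
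$\en_a$ for exactly one action $a$. An agent in state $s$ \emph{waits
for} $a$. A \emph{$(k,r)$-DMC} has at most $k$ states per agent and at
most $r$ participants per action.
\end{definition}

Two agents are \emph{neighbours} if they share an action. This defines
the \emph{communication graph}. A $(k,r)$-DMC with $N$ agents has at
most $kN$ actions, and each agent has at most $\Delta=kr$ neighbours.
Logarithms are to base $2$, and $[n]=\{1,\ldots,n\}$.

\subsubsection*{Coins}

Let $\omega=(\omega_{a,j})$ be independent uniform variables in
$[0,1]$. In an \emph{$\omega$-trajectory}, the $j$th occurrence of $a$
draws its outcome using $\omega_{a,j}$. A scheduler that chooses
actions from the past and from private randomness always meets a fresh
coin. It therefore sees the correct transition probabilities. A
trajectory is \emph{fair} if no action stays enabled forever without
occurring. A finite fair trajectory ends with no action enabled.

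\begin{lemma}\label{lem:exchange}
If $\rho$ and $\sigma$ are $\omega$-trajectories of a DMC from the same
state and $\sigma$ is fair, then $\rho\sqsubseteq\sigma$.
\end{lemma}

\begin{proof}
We may assume that $\rho$ is finite. Let $a$ be its first action. Until
$a$ occurs in $\sigma$, its participants cannot move, so $a$ stays
enabled. Hence it occurs, with the same outcome, and can be moved to
the front of $\sigma$. Now use induction on the length of $\rho$. \qed
\end{proof}

Thus $\omega$ determines one maximal trace. Its law is the measure
of~\cite{dmc}, since executing all enabled actions in rounds is fair.
Its events are \emph{causally ordered} by the transitive closure of the
agents' local orders. Every $\omega$-trajectory consists of a downward
closed set of these events.

\subsubsection*{Implementations}

\begin{definition}\label{def:impl}
A DMC $\cD$ \emph{implements} a system $\cS$ if its agents include
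those of $\cS$, and there are maps from the local states of these
agents in $\cD$ to their local states in $\cS$ such that the induced
map $\theta$ on global states satisfies the following.
\begin{enumerate}[(i)]
\item The initial state is mapped to the initial state.
\item At each reachable state $\bs$, each enabled action is either
\emph{silent} or \emph{visible}. A silent action does not change
$\theta(\bs)$. A visible action performs some action $a$ enabled at
$\theta(\bs)$: the image of the next state is distributed as the result
of $a$ at $\theta(\bs)$.
\item Almost surely, the visible events of a maximal trajectory of
$\cD$ form a maximal trajectory of $\cS$.
\end{enumerate}
\end{definition}

The \emph{overhead is at most $\Lambda$} if, in every trajectory from
the initial state, the $m$th visible event is among the first
$\Lambda m$ events, whenever it exists. The \emph{overhead is at least
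$\Lambda$} if, with probability tending to $1$ as $m\to\infty$, every
$\omega$-trajectory from the initial state with $m$ visible events has
length at least $\Lambda m$.

\subsubsection*{The token system}

Let $g_1,g_2$ be permutations of $V=[n]$, and let $g_0$ be the
identity. The system $\cW(g_1,g_2)$ has agent set $V$ and local states
$\mathit{idle}$, $\mathit{hold}$, $\mathit{go}_0$, $\mathit{go}_1$,
$\mathit{go}_2$. Initially agent $1$ is in $\mathit{hold}$ and the
others are idle. An internal \emph{toss} takes an agent from
$\mathit{hold}$ to a uniformly chosen $\mathit{go}_b$. A \emph{pass}
takes $u$ and $g_b(u)$ from $(\mathit{go}_b,\mathit{idle})$ to
$(\mathit{idle},\mathit{hold})$. If $g_b(u)=u$, the pass is internal
and returns $u$ to $\mathit{hold}$.

We call $(u,b)$ an \emph{arc}, with \emph{head} $g_b(u)$. The
successive holders form a Markov chain with the doubly stochastic
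matrix $P(u,v)=\frac13|\{b:g_b(u)=v\}|$. A statement holds for
\emph{almost all pairs} if it fails for an $o(1)$ fraction of the
$(n!)^2$ pairs $(g_1,g_2)$ as $n\to\infty$. Our results are the
following.

\begin{theorem}\label{thm:lower}
For all $k,r\geq2$ there is $c>0$ such that the following holds for
almost all pairs. For every $N$, every $(k,r)$-DMC with $N$ agents that
implements $\cW(g_1,g_2)$ has overhead at least
$c\,(n^{cn/N}+\log^2n)$.
\end{theorem}

\begin{theorem}\label{thm:upper}
For all $\kappa,r,d\geq2$ there are $k$ and $C$ with the following
property. Let $\cS$ be a probabilistic asynchronous system with
$n\geq2$ agents, at most $\kappa$ states and $d$ actions per agent, and
at most $r$ participants per action. For every $N\geq Cn$, some
$(k,r)$-DMC with at most $N$ agents implements $\cS$ with overhead at
most $C\,(n^{Cn/N}+\log^2n)$.
\end{theorem}

Some bound on the local states is needed in Theorem~\ref{thm:lower}. A
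coordinator with $O(n)$ states can remember the position of the token
and arrange each pass with $O(1)$ events.

\subsubsection*{Tracking}

We prove the lower bound under a hypothesis weaker than
Definition~\ref{def:impl}. It allows the token to travel through
buffers, and allows some coins to be tossed early. Put
$\ell=\lceil\log^2n\rceil$. A \emph{marking} of a DMC whose agents
include $V$ assigns, to some pairs $(a,\bv)$ with $\bv\in\en_a$, a
\emph{mark} in $V\cap\loc(a)$. Events inherit these marks.

\begin{definition}
A marked DMC \emph{tracks the walk} if the following hold at every
reachable state.
\begin{description}
\item[(T1)] At most one marked pair is enabled.
\item[(T2)] The maximal trace from this state almost surely has
infinitely many marks $X_1,X_2,\ldots$, and $X_\ell,X_{\ell+1},\ldots$
is a Markov chain with matrix $P$.
\end{description}
\end{definition}

The sequence of marks is well defined. If two marked events were
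causally unordered, executing their strict predecessors would enable
both, contrary to (T1).

An implementation tracks the walk: mark with $u$ the pairs that perform
the toss of $u$. Every second visible event is then marked. In the
lower bounds we therefore measure overhead per mark, which changes only
a constant factor.

We use one external result. Let $P_1,P_2$ be the matrices of two
independent uniform permutations. Friedman's theorem~\cite{friedman}
says that, for each fixed $\delta>0$, with probability $1-o(1)$ all
eigenvalues of $Q=P_1+P_1^\top+P_2+P_2^\top$ on the vectors of sum zero
have absolute value at most $2\sqrt3+\delta$. Since $2\sqrt3<3.5$, such
vectors $x$ then satisfy
\[
 9\|Px\|^2=3\|x\|^2+\langle x,Qx\rangle+2\langle P_1x,P_2x\rangle
 \leq 8.5\|x\|^2 .
\]
Consequently, almost all pairs satisfy
\begin{equation}\label{eq:mix}
 |P^j(u,v)-1/n|\leq(35/36)^j\qquad\text{for all }u,v\in V,\ j\geq0.
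\end{equation}
In the lower bounds we consider only such pairs, fix $k$ and $r$, and
take $n$ large. By (T2) and~\eqref{eq:mix}, the sequence
$X_{2\ell},X_{2\ell+1},\ldots$ is within total variation distance
$o(1)$ of the stationary walk. This holds uniformly over tracking DMCs
and their reachable states.

\section{The waiting tree}

Let $\cD$ be a $(k,r)$-DMC that tracks the walk. We first remove its
transient and irrelevant parts. We then cut its runs into phases, each
of which starts with only one action enabled.

\subsubsection*{Cores}

Consider the scheduler that picks an enabled action uniformly at
random. Almost surely it is fair, enters a bottom strongly connected
component of the reachable state graph, and traverses every finite path
of that component infinitely often.

Let $R$ be such a component. Keep only the actions enabled somewhere in
$R$, and consider their communication graph. By (T2)
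and~\eqref{eq:mix}, each agent of $V$ is the mark of some event in $R$.
All of $V$ lies in one connected component of this graph. Otherwise,
since different components move independently, two marked pairs could
be enabled together.

Restrict $\cD$ to the agents and kept actions of this connected
component, and to the states occurring in $R$. We call the result a
\emph{core}. It tracks the walk and has a connected communication
graph. The random scheduler, together with (T2), shows that it has two
more properties.
\begin{description}
\item[(C1)] From every state, almost surely every action occurs
infinitely often in the maximal trace.
\item[(C2)] If $u,v$ are consecutive marks in a trajectory, then
$P(u,v)>0$.
\end{description}

\subsubsection*{Phases}

A state of a core is \emph{quiescent} if no unmarked pair is enabled.
By (T1) and (T2), exactly one action is then enabled. An
\emph{$m$-phase} is an $\omega$-trajectory that leads from one
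quiescent state to another and has exactly $m$ marks.

\begin{lemma}\label{lem:phase}
In a core, the following hold almost surely.
\begin{enumerate}[(i)]
\item Every $\omega$-trajectory with finitely many marks is finite.
\item From a quiescent state there is an $m$-phase $\sigma$ for each
$m\geq1$. Every $\omega$-trajectory $\rho$ from that state with at most
$m$ marks satisfies $\rho\sqsubseteq\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
In an infinite $\omega$-trajectory some agent moves infinitely often.
By Lemma~\ref{lem:exchange} it makes all its moves of the maximal
trace. By (C1), its neighbours move infinitely often too. By
connectivity the trajectory contains the whole maximal trace, and so
has infinitely many marks. This proves (i).

To obtain $\sigma$, execute unmarked events whenever possible, and stop
just before mark number $m+1$. If $\rho$ has events outside $\sigma$,
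the first of them is enabled at the end of $\sigma$. It is therefore
marked event number $m+1$, and $\rho$ has more than $m$ marks. \qed
\end{proof}

In particular the $m$-phase is unique as a trace. It is enough to show
that phases are often long.

\begin{lemma}\label{lem:amortize}
Let $\eta>0$. Suppose that, from every quiescent state of every core,
the $m_0$-phase has length at least $T$ with probability at least
$\eta$. Then $\cD$ has overhead at least $\eta T/(5m_0)$.
\end{lemma}

\begin{proof}
Run the random scheduler until it enters a bottom component. From then
on move only the core. Reach a quiescent state and execute
$p=\lfloor m/(2m_0)\rfloor$ successive $m_0$-phases. Each of the
following has probability tending to $1$ as $m\to\infty$.
\begin{itemize}
\item At most $m/4$ marks occur before the first phase.
\item The phases have total length at least $\eta Tp/2$. Indeed, each
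uses fresh coins, so the number of long phases dominates a binomial
variable with parameters $p$ and $\eta$.
\item After the last phase, every agent of the core makes a move that
causally precedes one of the next $\lfloor m/4\rfloor$ marked events.
Indeed, by (C1) and connectivity the number of marks needed for this is
almost surely finite, and its law depends only on which of the finitely
many states was reached.
\end{itemize}
When all three hold, every event of the $p$ phases causally precedes
marked event number $m$. It then belongs to every $\omega$-trajectory
with $m$ marks. \qed
\end{proof}

The next lemma is the main consequence of determinacy.

\begin{lemma}\label{lem:tree}
Let $\bs$ be a quiescent state of a core, with enabled action $a^*$.
The communication graph of the core has a rooted spanning tree with the
following properties.
\begin{enumerate}[(i)]
\item The root is in $\loc(a^*)$, and the other participants of $a^*$
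are its children.
\item If $i\notin\loc(a^*)$, its parent participates in the action for
which $i$ waits at $\bs$. In every trajectory from $\bs$ in which $i$
moves, its parent moves strictly earlier.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the root in $\loc(a^*)$ and attach the other participants to it.
An agent $i\notin\loc(a^*)$ waits for a disabled action $a$. If all
participants of $a$ waited for $a$, none could ever move, contrary to
(C1). Choose as the parent of $i$ a participant that waits for another
action. It must move before $a$ can occur. Every agent moves in some
trajectory, so the parent relation has no cycle. \qed
\end{proof}

We call this the \emph{waiting tree}. Once an agent has moved, all its
ancestors have moved.

\section{The lower bound for small DMCs}

Describing the wiring of $N$ agents takes order $N\log N$ bits.
However, the shape of the waiting tree takes only $O(N)$ bits, and an
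action used within $T$ events involves agents from a list of length
$O(T)$. This gives a shorter description of the early behaviour.

\begin{lemma}\label{lem:few}
There is $C_1=C_1(k,r)\geq1$ such that, for all $N$ and all integers
$T\geq2$, there is a family of at most $T^{C_1N}$ digraphs, independent
of $(g_1,g_2)$, with the following property. For every quiescent state
$\bs$ of a core with at most $N$ agents, some digraph $\Gamma$ on $V$
is isomorphic to a member of the family and satisfies:
\begin{enumerate}[(i)]
\item every edge $(u,v)$ of $\Gamma$ has $P(u,v)>0$;
\item almost surely, if a phase from $\bs$ has length less than $T$,
then all its pairs of consecutive marks are edges of $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the agents in preorder of the waiting tree. Number the states of
each agent so that its state in $\bs$ comes first. We describe the
shape of the tree and the subset $V$, for which there are at most
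$4^N2^N$ possibilities. We then describe a list $\cK$ of actions,
initially empty.

Suppose that some trajectory from $\bs$ uses only actions of $\cK$, has
length less than $T$, and ends with no action of $\cK$ enabled. Let
$\rho$ be the lexicographically first one. It is determined by the
description so far. A core has no deadlock, so some $a\notin\cK$ is
enabled after $\rho$.

Apply Lemma~\ref{lem:tree} to $\rho$ followed by $a$. Each participant
of $a$ is the root, an agent that moved in $\rho$, or a child of one of
these. This is a known list of at most $(\Delta+1)rT$ agents. We give
the positions of the participants in this list. We also give $\en_a$,
the supports of the distributions of $a$, and its marks, using $O(1)$
bits. There are $O(T^r)$ possibilities in all. Add $a$ to $\cK$ and
repeat.

The process stops after at most $kN$ rounds, so there are at most
$T^{C_1N}$ descriptions. Let $\Gamma$ consist of the pairs of
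consecutive marks in trajectories from $\bs$ of length at most $T$ that
use only $\cK$. The description determines $\Gamma$ up to isomorphism,
and (i) follows from (C2).

For (ii), note that for every $\omega$ the stopping condition provides
an $\omega$-trajectory of length $T$ using only $\cK$. If the $m$-phase
is shorter, this trajectory has more than $m$ marks by
Lemma~\ref{lem:phase}. Its first $m$ marks are those of the phase. \qed
\end{proof}

\begin{proposition}\label{prop:small}
There is $c_1=c_1(k,r)>0$ such that, for almost all pairs, every
$(k,r)$-DMC that tracks the walk has overhead at least
$c_1n^{c_1n/N}/\log^2n$, where $N$ is its number of agents.
\end{proposition}

\begin{proof}
Let $T=\lfloor n^{n/(2C_1N)}\rfloor$ and $m_0=2\ell+1$. Overhead is
always at least $1$, so we may assume $T\geq2$, and hence
$N\leq n\log n$. Call a pair \emph{bad} if, for some such $N$, some
core with at most $N$ agents has a quiescent state whose $m_0$-phase is
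shorter than $T$ with probability greater than $19/20$. By
Lemma~\ref{lem:amortize} it suffices to show that few pairs are bad.

Take a bad pair and its digraph $\Gamma$ from Lemma~\ref{lem:few}. Then
$(X_{2\ell},X_{2\ell+1})$ is an edge of $\Gamma$ with probability
greater than $19/20$. Up to an error $o(1)$, it is distributed as
$(u,g_b(u))$ for a uniform arc $(u,b)$. Hence at most
$(1/20+o(1))3n\leq0.2n$ arcs are missing from $\Gamma$.

There are at most $(n\log n)\,n^{n/2}\,n!$ choices for $\Gamma$ as a
labelled digraph. Its out-degrees are at most $3$. For each of the $2n$
arcs with $b\neq0$, we say which out-neighbour is its head, or that the
arc is missing. We then list the heads of the missing arcs. This
determines the pair. The number of bad pairs is thus at most
\[
 (n\log n)\,n^{n/2}\,n!\;4^{2n}\,n^{0.2n}=n^{1.7n+o(n)},
\]
whereas $(n!)^2=n^{2n-o(n)}$. \qed
\end{proof}

The exponent can be made independent of $k$ if the topology is
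retained. The \emph{cycle rank} of a graph is the number of edges
outside a spanning forest. The communication graph of $\cW(g_1,g_2)$ is
connected by~\eqref{eq:mix} and has at most $2n$ edges, so its cycle
rank is at most $n+1$. This remains true if channel agents are inserted
on the links and trees of helpers are attached.

\begin{corollary}\label{cor:same}
Fix $k$, $\alpha\geq1$ and $0<\delta<1/2$. For almost all pairs, every
$(k,2)$-DMC that tracks the walk, has at most $\alpha n$ agents, and
has a communication graph of cycle rank at most $n+1$, has overhead at
least $n^{1/2-\delta}$.
\end{corollary}

\begin{proof}
In Lemma~\ref{lem:few}, start $\cK$ with all internal actions and all
actions along tree edges. There are $2^{O(n)}$ possibilities for these.
In each round, add all the actions shared by the two agents named.
There are at most $n+1$ rounds, so the family has size
$2^{O(n)}T^{2n+2}$.

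Repeat the preceding proof with $T=\lfloor n^{(1-\delta)/2}\rfloor$,
and with $\delta/8$ in place of $1/20$. At most $\delta n/2$ arcs are
missing, so at most $n^{(2-\delta/2)n+o(n)}$ pairs are bad. For the
other pairs the overhead is $\Omega(T/\log^2n)$. \qed
\end{proof}

\section{The lower bound for DMCs of any size}

When $N$ is large, the DMC has room to store the network, and
Lemma~\ref{lem:few} no longer helps. We shall instead find at most
$\sqrt n$ agents whose activity reveals roughly where the token goes.
If they communicate little with the other agents, they yield a short
description of a good forecast of the walk.

\subsubsection*{Forecasts}

We first show that such forecasts do not exist. Put
\[
 \varepsilon=10^{-5},\qquad L=\lfloor n^{\varepsilon/4}\rfloor,\qquad
 q=\lfloor\sqrt n\rfloor .
\]
Let $\mu$ be the law of a stationary walk $w=(w_1,\ldots,w_L)$. For
$f:V\to[q]$, write $f(w)=(f(w_1),\ldots,f(w_L))$.

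\begin{lemma}\label{lem:forecast}
Let $\cN$ be a set of at most $2^n$ distributions on $[q]^L$, chosen
independently of $(g_1,g_2)$. For almost all pairs, every $\nu\in\cN$
and every $f:V\to[q]$ with fibres of size at most $n^{0.6}$ satisfy
\[
 \mu\{w:\nu(f(w))>n^{-\varepsilon L}\}<0.98 .
\]
\end{lemma}

\begin{proof}
Suppose that $\nu$ and $f$ violate the inequality, and call the walks
in the displayed set \emph{predicted}. Generate a walk from a uniform
starting agent and $L-1$ uniform labels in $\{0,1,2\}$. We first show
that a few predicted walks cover most arcs.

Let $Y_e$ be the number of traversals of the arc $e$. Its mean is
$\lambda=(L-1)/(3n)$. Unpredicted walks contribute at most
$0.02(L-1)=0.06n\lambda$ to $\sum_e\E Y_e$. So all but $0.12n$ arcs
satisfy $\E[Y_e\mathbf 1_{\rm predicted}]\geq\lambda/2$.
By~\eqref{eq:mix},
\[
 \E Y_e^2\leq\lambda\Bigl(1+\frac23\sum_{j=0}^{L-1}
 \bigl(1/n+(35/36)^j\bigr)\Bigr)\leq26\lambda .
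\]
For each of these arcs, the Cauchy--Schwarz inequality shows that with
probability at least $\lambda/104$ the walk is predicted and traverses
the arc.

Take $M=\lceil416/\lambda\rceil$ independent walks and keep the
predicted ones. Each of these arcs is missed with probability at most
$\exp(-4)<0.02$. Hence some collection of at most $M$ predicted walks
misses at most $0.2n$ arcs. Note that $ML\leq2000n$.

We now describe the pair. Give $\nu$, $f$ and the number of walks, for
which there are $n^{0.5n+o(n)}$ possibilities. For each walk $w$, give
its starting agent, its labels and $f(w)$. At most $n^{\varepsilon L}$
sequences have $\nu$-probability greater than $n^{-\varepsilon L}$. So
these data have at most
$(n3^Ln^{\varepsilon L})^M\leq n^{0.02n+o(n)}$ possibilities.

Next follow the walks. At the first traversal of an arc with $b\neq0$,
the value of $f$ at its head is known, and we give the rank of the head
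in that fibre. This has at most $(n^{0.6})^{2n}$ possibilities.
Finally, give the heads of the missed arcs, in at most $n^{0.2n}$ ways.
Thus at most $n^{1.92n+o(n)}$ pairs satisfying~\eqref{eq:mix} admit a
violation. \qed
\end{proof}

\subsubsection*{Boundaries}

Choose $\gamma>0$ with $\gamma\log(2\Delta+2)\leq0.04$ and
$3\gamma\log(k+\Delta+1)\leq\varepsilon/5$. Put $\eta=1/400$ and
\[
 J=\lfloor\gamma\log n\rfloor,\quad B=\lfloor\gamma L\log n\rfloor,
 \quad T=\lfloor\eta BJ/r\rfloor,\quad m_0=2\ell+L .
\]
For large $n$ we have $rT\leq n^{\varepsilon/3}$.

Fix a quiescent state $\bs$ of a core, its enabled action $a^*$ and its
waiting tree. A set $A$ of agents is \emph{closed} if it contains
$\loc(a^*)$ and the lowest common ancestor of any two of its members.
Closing a set under lowest common ancestors at most doubles its size.
The \emph{boundary} $\partial A$ consists of the members of $A$ with a
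neighbour outside $A$ in the communication graph. For $v\in V$, let
$f_A(v)$ be the nearest ancestor of $v$ in $A$, possibly $v$ itself. A
phase is \emph{$A$-cheap} if it has length less than $T$ and the agents
of $\partial A$ make at most $B$ moves in total.

\begin{lemma}\label{lem:boundary}
Suppose that the $m_0$-phase from $\bs$ is shorter than $T$ with
probability at least $1-\eta$. Then there is a closed set $A$ with
$|A|\leq q$ such that the fibres of $f_A$ have size at most $n^{0.6}$
and the phase is $A$-cheap with probability at least $1-2\eta$.
\end{lemma}

\begin{proof}
Repeatedly choose a lowest node whose remaining subtree contains more
than $n^{0.55}$ agents of $V$, and remove that subtree. The set $U$ of
chosen nodes has size at most $n^{0.45}$. Each component of the tree
minus $U$ contains at most $n^{0.55}$ agents of $V$. So for any closed
$A\supseteq U$, the fibres of $f_A$ have size at most
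$1+\Delta n^{0.55}\leq n^{0.6}$.

Let $A_0$ be the least closed set containing $U$. Let $A_{j+1}$ be the
least closed set containing $A_j$ and all its neighbours. For $j<J$,
\[
 |A_j|\leq2(n^{0.45}+r)(2\Delta+2)^j\leq q .
\]
The boundaries are disjoint, because
$\partial A_{j+1}\subseteq A_{j+1}\setminus A_j$. Let $b_j$ be the
number of moves of $\partial A_j$ if the phase is shorter than $T$, and
$0$ otherwise. Then $\sum_{j<J}b_j\leq rT\leq\eta BJ$, so some $j<J$
has $\E b_j\leq\eta B$. By Markov's inequality, $A=A_j$ has the
required property. \qed
\end{proof}

\subsubsection*{Replaying a phase}

Call an action \emph{inner} if all its participants are in $A$, and
\emph{crossing} if some but not all are. We wish to reconstruct the
activity of $A$ from the coins of the inner actions and a short advice
string. Naming the agent involved in each crossing move would cost
order $\log n$ bits per move, which is too much. The waiting tree lets
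us use $O(1)$ bits instead.

The \emph{$A$-parent} of a non-root member of $A$ is its nearest proper
ancestor in $A$. As $A$ is closed, an agent has at most one $A$-child
in the subtree of each of its children, and so at most $\Delta$ in all.

Number the agents of $A$ by elements of $[q]$. The \emph{blueprint} of
$A$ gives, for each of them, its state in $\bs$, its ordered list of
$A$-children, whether it is in $\partial A$, and which of its states
wait for crossing actions. It also gives the inner actions, with their
participants, enabling sets and probabilities.

\begin{lemma}\label{lem:replay}
There is a procedure that takes a blueprint, the coins of the inner
actions, and one of $K\leq n^{1+\varepsilon L/5}$ advice strings, and
has the following property. If $A$ is closed, $|A|\leq q$, and the
phase is $A$-cheap, then for some advice the procedure stops within
$rT$ steps and returns the set of agents of $A$ that move in the phase.
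\end{lemma}

\begin{proof}
The \emph{script} of a boundary agent is the sequence of states that it
enters by crossing moves during the phase. For a boundary agent $z$
that moves, the \emph{record} of $z$ consists of:
\begin{itemize}
\item the script of $z$, if its first move is inner;
\item for each $A$-child $y$ of $z$ whose first move is crossing, the
index of $y$ among the $A$-children, followed by the script of $y$;
\item an end symbol.
\end{itemize}
In total there are at most $B$ script entries, $B$ indices and $B$ end
symbols. They come from an alphabet of size $k+\Delta+1$.

Exactly one action is enabled at the end of the phase. If it is inner,
the advice names it and gives its number of occurrences in the phase.
The procedure is forbidden to exceed that number. There are at most $n$
possibilities for this part of the advice. The rest consists of the
records, in the order in which the procedure requests them, padded to
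length $3B$. Thus we may take
$K=n(k+\Delta+1)^{3B}\leq n^{1+\varepsilon L/5}$.

The procedure starts from the states in $\bs$. As long as it can, it
takes one of the following steps, using a fixed order of priority.
\begin{enumerate}[(a)]
\item Execute an enabled inner action that is not forbidden, using its
next coin.
\item Take an agent that waits for a crossing action and whose script
has been received and is not exhausted. Move it to the next state of
its script.
\end{enumerate}
When a boundary agent first moves, the procedure requests its record.
At the end it returns the set of agents that it has moved.

We claim that each agent always follows a prefix of its moves in the
phase. This is clear for step (b). Suppose that step (a) executes $a$
for the $j$th time. If no participant had a further move in the phase,
$a$ would be enabled at the end of the phase after $j-1$ occurrences,
and the step would be forbidden. So some participant has a further
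move, which must be the $j$th occurrence of $a$. This occurrence is
then the next move of every participant, since they all wait for $a$.
The states and the coin agree, so the outcome agrees. The claim
follows, and it bounds the number of steps by $rT$.

It remains to show that no move is omitted. Suppose otherwise, and take
the earliest event of the phase that some participant $y\in A$ has not
replayed when the procedure stops. If the event is inner, step (a) is
available, a contradiction. So it is crossing, and we only need to show
that the script of $y$ has been received, for then step (b) is
available. If the first move of $y$ is inner, that move has been
replayed and the record of $y$ supplied the script.

If the first move of $y$ is crossing, then $y\notin\loc(a^*)$, since
$a^*$ is inner. Let $z$ be the $A$-parent of $y$. By
Lemma~\ref{lem:tree}, $z$ moves strictly before $y$, so its first move
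has been replayed. Moreover $z\in\partial A$. Indeed, either $z$ is the
parent of $y$ and participates in the crossing action for which $y$
waits at $\bs$, or the child of $z$ on the path to $y$ is outside $A$.
Hence the record of $z$ has supplied the script of $y$. \qed
\end{proof}

\begin{proposition}\label{prop:large}
There is $c_2=c_2(k,r)>0$ such that, for almost all pairs, every
$(k,r)$-DMC that tracks the walk has overhead at least $c_2\log^2n$.
\end{proposition}

\begin{proof}
Blueprints contain real numbers, so we first round them. Replace each
distribution $(p_i)$ by $\tilde p_i=\lceil np_i\rceil/\sum_j\lceil
np_j\rceil$. There are at most $k^r$ outcomes, so
$p_i\leq(1+k^r/n)\tilde p_i$. Rounding therefore lowers the probability
of any replay of at most $rT$ steps by a factor of at most
$(1+k^r/n)^{rT}\leq2$. There are $2^{O(q\log n)}\leq2^n$ rounded
blueprints on at most $q$ agents.

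Each rounded blueprint defines a distribution $\nu$ on $[q]^L$, as
follows. Choose the advice uniformly and run the procedure with fresh
coins. If it stops within $rT$ steps and returns a nonempty set of size
at most $rT$, output $L$ independent uniform elements of that set.
Otherwise, or if the advice is malformed, output $(1,\ldots,1)$. The
set $\cN$ of these distributions does not depend on the pair. Fix a
pair that satisfies Lemma~\ref{lem:forecast} for $\cN$.

Suppose that, from some quiescent state of some core, the $m_0$-phase
is shorter than $T$ with probability at least $1-\eta$. Take $A$ from
Lemma~\ref{lem:boundary}, let $f=f_A$, and let $\nu\in\cN$ come from
the rounded blueprint of $A$. Let $G$ be the event that the phase is
$A$-cheap, and let $W=(X_{2\ell+1},\ldots,X_{2\ell+L})$.

Every agent in $W$ moves during the phase, and so do its ancestors. On
$G$, therefore, some advice makes the procedure return a set of size at
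most $rT$ that contains all entries of $f(W)$. A union bound over the
advice gives, for every $w$,
\begin{equation}\label{eq:dominate}
 \Pr(G,\ W=w)\leq2K(rT)^L\,\nu(f(w)).
\end{equation}

Let $F$ be the set of $w$ with $\Pr(G,\ W=w)<\mu(w)/2$. The law of $W$
is within $o(1)$ of $\mu$, so
\[
 \mu(F)-o(1)\leq\Pr(W\in F)\leq2\eta+\mu(F)/2 .
\]
Hence $\mu(F)\leq0.01+o(1)$. A walk $w\notin F$ of positive probability
has $\mu(w)\geq3^{-L}/n$, and~\eqref{eq:dominate} yields
\[
 \nu(f(w))\geq\frac{3^{-L}}{4nK(rT)^L}
 \geq\frac{3^{-L}}{4n^2}\,n^{-8\varepsilon L/15}>n^{-\varepsilon L}.
\]
This contradicts Lemma~\ref{lem:forecast}. So
Lemma~\ref{lem:amortize} applies, and the overhead is at least
$\eta T/(5m_0)=\Omega(\log^2n)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
The overhead is at least each of the bounds in
Propositions~\ref{prop:small} and~\ref{prop:large}. It is therefore at
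least their geometric mean $\sqrt{c_1c_2}\,n^{c_1n/(2N)}$. Averaging
this with $c_2\log^2n$ gives the theorem. \qed
\end{proof}

\section{A matching construction}

We now prove Theorem~\ref{thm:upper}. Constants in this section depend
only on $\kappa$, $r$ and $d$. Let $h=\lceil\log(dn)\rceil$, and give
the agents and actions of $\cS$ addresses of $h$ bits. A finite-state
controller will look up addresses and wake the agents they name.

\subsubsection*{Calls}

Arrange the agents of the DMC in a rooted tree of bounded degree, with
the controller at the root and one pairwise action for each edge. A
dormant agent waits for the action shared with its parent. The parent
\emph{calls} it through this action, passing $O(1)$ bits, and then
waits for the same action. The child may call its own children, and
then \emph{returns} $O(1)$ bits.

A set of at most $r$ leaves may also share a \emph{side action}. To
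execute it, all but one of them are \emph{armed}: they are called, they
return, and they then wait for the side action. The last leaf is
called, takes part in the side action, and returns. The others become
dormant again.

Each local state thus waits for one action. We enable an action when
all its participants wait for it, and define its outcome arbitrarily on
tuples that never arise. The result is a DMC, and one action is enabled
at any time.

A \emph{selector} is a complete binary tree whose inner nodes each hold
a cursor bit and a pointer, which is left, right or unset. It stores a
string as a path of pointers from its root. By calls along this path it
can clear the string, append a bit, report that it is full, rewind its
cursor, read the next bit, or forward a call to the selected leaf. Each
command takes a number of events linear in the depth. A \emph{register}
stores a string of $O(h)$ bits along a path, with similar commands. All
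selectors and registers below lie within depth $O(h)$, so the
controller can issue a command with $O(h)$ events.

\subsubsection*{Tables}

The next lemma stores $t$ bits per agent, up to a constant factor,
although every agent has a bounded number of states.

\begin{lemma}\label{lem:table}
For every $\varphi:\{0,1\}^t\to\{0,1\}^t$ there is a subtree with
$O(2^t)$ agents and pairwise side actions that contains an input
selector and an output selector, both of depth $t$. When called with
$x$ in the input selector, it writes $\varphi(x)$ in the output
selector using $O(2^t)$ events.
\end{lemma}

\begin{proof}
Place the two selectors under a common root. Leaf $z$ of the input
selector is \emph{sender} $z$. Below leaf $y$ of the output selector,
attach a path with one node for each $z\in\varphi^{-1}(y)$. Give that
node an extra leaf child, \emph{receiver} $z$, which shares a side
action with sender $z$.

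Make three depth-first traversals. The first arms all receivers. The
second makes every sender execute its side action, in which sender $x$
transmits $1$ and the others transmit $0$. The traversal recognizes $x$
by passing down a bit that says whether it has followed the pointers so
far. The third collects the received bits, and each node of the output
selector points to the child that returned $1$, if there is one. The
pointers now lead to $\varphi(x)$, and all receivers are dormant again.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
The \emph{entry} of an action $a$ of $\cS$ lists the addresses of its
participants and of the at most $rd$ actions that share an agent with
it. It also gives $\en_a$ and the index of $a$ among the actions of
each participant. With separators, an entry has $O(h)$ bits.

Fix $1\leq t\leq h$. Group the actions into $2^{h-t}$ \emph{banks} by
the first $h-t$ bits of their addresses, and place the banks at the
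leaves of a selector. A bank is a path, with a cursor, to which
$O(h/t)$ tables are attached. Its $j$th table maps the last $t$ bits of
an address to the $j$th block of $t$ bits of the entry. To copy an
entry into a register, the controller selects the bank and spends
$O(t)$ commands and one lookup on each table. This takes
$O(h^2+h2^t)=O(h^2+4^t)$ events.

The agents of $\cS$ are the leaves of another selector. Each retains
its original state as a component, which defines $\theta$. The actions
of $\cS$ become side actions with their original distributions, and
these are the only visible actions.

A last selector has a leaf for each action. Some leaves are
\emph{flagged}, initially those of the enabled actions, and each inner
node knows which of its two subtrees contain flags. The controller
repeats the following round.
\begin{enumerate}
\item Descend to a flagged leaf $a$, setting the pointers on the way. A
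node with flags in both subtrees takes the direction it did not take in
its previous search. If there is no flag, repeat this step.
\item Read the entry of $a$, and ask its participants for their states.
\item If $a$ is disabled in $\cS$, unflag it. Otherwise execute it as a
side action, and flag every action that shares an agent with it,
including $a$.
\end{enumerate}
A round copies one entry and $O(1)$ addresses, so it takes
$O(h^2+4^t)$ events.

Conditions (i) and (ii) of Definition~\ref{def:impl} hold by
construction. Between rounds, every enabled action is flagged. A leaf
that stays flagged is eventually chosen. Otherwise its deepest ancestor
visited by infinitely many searches would send every second search
towards it, a contradiction. So no action of $\cS$ stays enabled
forever without occurring, and (iii) holds.

If a round finds $a$ disabled, an action sharing an agent with $a$ has
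been executed since $a$ was last unflagged, or since the start if it
never was. Each visible event accounts in this way for at most $rd$
rounds. Hence the $m$th visible event occurs within $(1+rd)m$ rounds,
and the overhead is $O(h^2+4^t)$.

The number of agents is at most $C_0nh/t$ for a constant $C_0$. Given
$N\geq C_0n$, choose $t=\lceil C_0nh/N\rceil\leq h$. There are then at
most $N$ agents, and $4^t\leq4n^{Cn/N}$ for a suitable $C$. \qed
\end{proof}

\section{Conclusion}

For bounded local states and bounded arity, deterministic
synchronization forces a trade-off between the size of a model and the
length of its runs. With linearly many agents, the overhead of round
robin can be reduced to $n^\delta$ for any fixed $\delta>0$, but in
general not to $n^{o(1)}$. The best worst-case overhead is of order
$\log^2n$, and order $n\log n/\log\log n$ agents are necessary and
sufficient to attain it.

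Our hard networks are random, and it would be interesting to have
explicit ones. When the topology is retained,
Corollary~\ref{cor:same} leaves the exponent between $1/2$ and $1$. We
also do not know what happens if a DMC may resolve random choices
arbitrarily far in advance.

Finally, we have counted events, since this is the work done by an
interleaved sampler. Our construction is sequential. We leave open
whether the same trade-off can be attained while also keeping the
number of parallel rounds small.

\begin{thebibliography}{99}

\bibitem{df}
P.~Diaconis and W.~Fulton.
A growth model, a game, an algebra, Lagrange inversion, and
characteristic classes.
\emph{Rend. Sem. Mat. Univ. Politec. Torino}, 49(1), 1991.

\bibitem{ed}
J.~Esparza and J.~Desel.
On negotiation as concurrency primitive II: Deterministic cyclic
negotiations. In \emph{FoSSaCS}, 2014.

\bibitem{friedman}
J.~Friedman.
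A proof of Alon's second eigenvalue conjecture and related problems.
\emph{Mem. Amer. Math. Soc.}, 195(910), 2008.

\bibitem{gt}
R.~Gennaro and L.~Trevisan.
Lower bounds on the efficiency of generic cryptographic constructions.
In \emph{FOCS}, 2000.

\bibitem{hennie}
F.C. Hennie.
One-tape, off-line Turing machine computations.
\emph{Information and Control}, 8(6), 1965.

\bibitem{jps}
S.~Jesi, G.~Pighizzini, and N.~Sabadini.
Probabilistic asynchronous automata.
\emph{Mathematical Systems Theory}, 29(1):5--31, 1996.

\bibitem{dmc}
S.K. Jha, M.~Mukund, R.~Saha, and P.S. Thiagarajan.
Distributed Markov chains. arXiv:1408.0979, 2014.

\bibitem{kahn}
G.~Kahn.
The semantics of a simple language for parallel programming.
In \emph{IFIP Congress}, 1974.

\bibitem{keller}
R.M. Keller.
A fundamental theorem of asynchronous parallel computation.
In \emph{Parallel Processing}, LNCS 24, 1975.

\bibitem{lamport}
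L.~Lamport.
Arbitration-free synchronization.
\emph{Distributed Computing}, 16:219--237, 2003.

\bibitem{msw}
F.~Meyer auf der Heide, M.~Storch, and R.~Wanka.
Optimal tradeoffs between size and slowdown for universal parallel
networks. \emph{Theory of Computing Systems}, 30, 1997.

\bibitem{munro}
J.I. Munro.
An implicit data structure supporting insertion, deletion, and search
in $O(\log^2n)$ time. \emph{J. Comput. Syst. Sci.}, 33(1), 1986.

\bibitem{palamidessi}
C.~Palamidessi.
Comparing the expressive power of the synchronous and the asynchronous
$\pi$-calculus. In \emph{POPL}, 1997.

\bibitem{pss}
P.~Panangaden, V.~Shanbhogue, and E.W. Stark.
Stability and sequentiality in dataflow networks.
In \emph{ICALP}, 1990.

\bibitem{raymond}
K.~Raymond.
A tree-based algorithm for distributed mutual exclusion.
\emph{ACM Trans. Comput. Syst.}, 7(1), 1989.

\bibitem{vmcai}
R.~Saha, J.~Esparza, S.K. Jha, M.~Mukund, and P.S. Thiagarajan.
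Distributed Markov chains.
In \emph{VMCAI}, LNCS 8931, pages 117--134, 2015.

\bibitem{ty}
P.S. Thiagarajan and S.~Yang.
A theory of distributed Markov chains.
\emph{Fundamenta Informaticae}, 2020. doi:10.3233/FI-2020-1958.

\end{thebibliography}
\end{document}
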